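\documentclass[letterpaper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\Wc}{\overline{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Recovering the rotation of a functional autoregressive process on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

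\begin{abstract}
We study a spherical autoregressive process of order 1 with eigenvalues $G\ell^{-\alpha}$, when the sphere turns by an unknown rotation between consecutive observations. We prove that $N+1$ frames determine the rotation exactly if and only if $\alpha<1$, or $\alpha=1$ and $NG^2\ge3$, and we find the optimal accuracy at the threshold. For $\alpha>1$ and $N\to\infty$, a nonlinear least squares estimator attains the minimax rate. For $1<\alpha<2$ and high resolution, this rate is $N^{-1/(2\alpha-2)}$, and the limit is the maximizer of a fractional Brownian field with drift.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In this paper we estimate the rigid motion of a functional autoregressive process on the unit sphere $\mathbb S^2$. The SPHAR(1) model of \cite{CM21} is $T(\cdot,t)=\Phi T(\cdot,t-1)+Z(\cdot,t)$. Here $Z$ is a Gaussian spherical white noise, that is, a sequence of independent copies of a centered isotropic Gaussian field, and $\Phi$ multiplies the spherical harmonics of degree $\ell$ by $\phi_\ell$. Caponera and Durastanti \cite{CD21} considered
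\begin{equation}\label{eq:power}
\phi_\ell=G\ell^{-\alpha},\qquad 0<|G|<1,\quad \ell\ge1,
\end{equation}
with $\alpha>1$. They proved that nonlinear least squares is consistent for $(G,\alpha)$, and asymptotically normal for $\alpha$ at the usual parametric rate.

Their objective function compares each harmonic coefficient with the same coefficient one step earlier, so it presupposes that the frames are aligned. A planet or a star, however, turns between observations. We therefore consider
\begin{equation}\label{eq:model}
T(x,t)=\big(\Phi T(\cdot,t-1)\big)(R^{-1}x)+Z(x,t),\qquad (x,t)\in\mathbb S^2\times\mathbb Z,
\end{equation}
with $R\in SO(3)$ unknown. A single frame has the same isotropic law for every $R$, so there are no landmarks. \emph{How well can $R$ be estimated from the frames $T(\cdot,0),\dots,T(\cdot,N)$, and can finitely many frames determine it?} Under \eqref{eq:power} two polynomial effects compete: high multipoles are the most sensitive to a rotation, but they keep the least memory of the previous frame. We allow all $\alpha>0$. For $\alpha\le1$ the operator $\Phi$ is not Hilbert--Schmidt, but it remains a strict contraction.

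The estimation theory for spherical autoregressions, from \cite{CM21,CDV21,CD21} to the recent minimax results of \cite{DV26}, concerns isotropic operators and $N\to\infty$. Transport by rotations appears in covariance modelling \cite{PAF18}, and Gaussian transport models are used to estimate winds \cite{FBG25}. We know of no recovery threshold or optimal rate for the motion in these models. The closest mathematical results come from other settings. Sharp thresholds are known for finitely many cyclic shifts of a template \cite{RBO21,ZZ26}, and for detecting a path planted in a tree \cite{ACHZ08,BP13,LPP15}. The comparison of entropy with dimension in \cite{BP13} is the tree analogue of our threshold. Fast rates and fractional Brownian limits are classical for the location of a deterministic cusp \cite{IH81,CDK15}; see \cite{CC11} for shifts of unknown rough signals. In \eqref{eq:model} there is no fixed template, the parameter ranges over a noncommutative continuum, and the spectra are unknown.

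Our estimators are built from the unit vectors $u_\ell(t)\in\RR^{2\ell+1}$ obtained by normalizing the degree-$\ell$ coefficients of $T(\cdot,t)$, for $\ell$ up to a truncation multipole $L$. This normalization is the spherical form of phase correlation \cite{KH75,KC76}. If $D_\ell(S)$ is the Wigner matrix of a candidate rotation $S$, the least squares comparison of $u_\ell(t)$ with $\pm D_\ell(S)u_\ell(t-1)$ reduces to
\begin{equation}\label{eq:W}
W_j(S)=\sum_{\ell=1}^{2^j}\sum_{t=1}^N\ip{u_\ell(t)}{D_\ell(S)u_\ell(t-1)},\qquad j\ge0 .
\end{equation}
For fixed $N$ we maximize a penalized version of $|W_j(S)|$ over $S$ and $j$. For $N\to\infty$ we use a normalized version of the objective function of \cite{CD21}. Neither estimator requires the values of $G$, $\alpha$ or the noise spectrum. At sufficiently high resolution, the answer to our question is the following.
\begin{center}
\renewcommand{\arraystretch}{1.2}
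\begin{tabular}{c|c|c}
 & exact recovery from $N+1$ frames & minimax rate as $N\to\infty$\\ \hline
$0<\alpha<1$ & for every $N\ge1$ & ---\\
$\alpha=1$ & if and only if $NG^2\ge3$ & ---\\
$1<\alpha<2$ & never & $N^{-1/(2\alpha-2)}$\\
$\alpha=2$ & never & $(N\log N)^{-1/2}$\\
$\alpha>2$ & never & $N^{-1/2}$
\end{tabular}
\end{center}
Thus for $\alpha=1$ four frames never suffice, and five suffice exactly when $|G|\ge\sqrt3/2$. The number $3$ is the dimension of $SO(3)$, and it becomes $1$ if the axis is known. Heuristically, $W_j$ is a logarithmically correlated field on $SO(3)$. For $2^j=L$ its spurious peaks have height about $\sqrt{3N}\log L$, while its mean at $R$ is about $NG\log L$.

Section \ref{sec:prel} sets out the notation and the conditions. Section \ref{sec:main} contains the three main theorems, and Section \ref{sec:aux} proves the lemmas on which they rest.

\section{Preliminaries}\label{sec:prel}

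We write $\|\cdot\|_p$ for the norm in $L^p$ of a probability space. For matrices, $\ip{A}{B}=\tr(A^{\mathsf T}B)$, and $\|\cdot\|$ is the corresponding norm. The letters $c,C$ denote positive constants which may change from line to line. They never depend on rotations, multipoles or the noise spectrum. The relation $f\asymp g$ means $cg\le f\le Cg$, and $o_p$, $O_p$ have their usual meaning.

We refer to \cite{MP11} for harmonic analysis on the sphere. Put $n_\ell=2\ell+1$. In the basis of real spherical harmonics of degree $\ell$, the map $f\mapsto f(S^{-1}\cdot)$ has an orthogonal $n_\ell\times n_\ell$ matrix $D_\ell(S)$. Let $\omega(R,S)\in[0,\pi]$ be the angle of the rotation $SR^{-1}$. This is the bi-invariant geodesic distance on $SO(3)$, and $\ball(R,r)$ denotes a closed ball for it. For $v\in\RR^3$, let $e^v$ be the rotation by the angle $|v|$ about $v$. Then $\omega(e^v,e^{v'})\le|v-v'|$, and the ratio of the two sides tends to $1$ as $v,v'\to0$. With $\omega=\omega(R,S)$, the character formula reads
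\[
\ip{D_\ell(R)}{D_\ell(S)}=\chi_\ell(\omega)=\sum_{m=-\ell}^{\ell}\cos m\omega=\frac{\sin(n_\ell\omega/2)}{\sin(\omega/2)} .
\]
It gives, for $\ell\ge1$,
\begin{equation}\label{eq:chi}
|\chi_\ell(\omega)|\le\pi/\omega,\qquad n_\ell-\chi_\ell(\omega)\asymp\ell\,(1\wedge\ell\omega)^2 .
\end{equation}
For the second relation, use the cosine sum if $\ell\omega\le\pi$, and the first relation otherwise. A function $f(S)=\sum_{\ell\le k}\ip{A_\ell}{D_\ell(S)}$ is a trigonometric polynomial of degree at most $k$ along each geodesic. Bernstein's inequality therefore yields
\begin{equation}\label{eq:bern}
|f(S)-f(S')|\le k\,\omega(S,S')\sup_{SO(3)}|f| .
\end{equation}

We discard the multipole $\ell=0$, which carries no information on $R$.

\begin{condition}\label{cond:model}
The field $T$ is the stationary solution of \eqref{eq:model}, and \eqref{eq:power} holds with $\alpha>0$. The angular power spectrum of $Z$ is any sequence $C_{\ell;Z}>0$ with $\sum_\ell n_\ell C_{\ell;Z}<\infty$.
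\end{condition}

\begin{condition}\label{cond:set}
The rotation $R$ lies in a known compact set $\K\subset SO(3)$. For some $d\in(0,3]$, this set carries a probability measure $\mu$ with $\mu(\ball(S,r))\asymp r^d$ for $S\in\K$ and $0<r\le\pi$.
\end{condition}

\begin{remark}
The main case is $\K=SO(3)$ with Haar measure, where $d=3$. A known angle in $(0,\pi]$ gives $d=2$, and a known axis gives $d=1$. A volume comparison shows that, for $R\in\K$ and $r'\le r$, the set $\K\cap\ball(R,r)$ can be covered by $C(r/r')^d$ balls of radius $r'$.
\end{remark}

Both conditions are assumed throughout. We write $\PP_R$ and $\E_R$ for probability and expectation when the rotation is $R$. Let $\mathbf a_\ell(t)\in\RR^{n_\ell}$ collect the degree-$\ell$ coefficients of $T(\cdot,t)$, and set
\[
X_\ell(t)=\sqrt{(1-\phi_\ell^2)/C_{\ell;Z}}\;\mathbf a_\ell(t),\qquad
u_\ell(t)=\frac{\mathbf a_\ell(t)}{|\mathbf a_\ell(t)|}=\frac{X_\ell(t)}{|X_\ell(t)|}.
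\]
The processes $X_\ell$ are independent, have standard Gaussian marginals, and satisfy
\begin{equation}\label{eq:AR}
X_\ell(t)=\phi_\ell D_\ell(R)X_\ell(t-1)+\sqrt{1-\phi_\ell^2}\;\xi_\ell(t),
\end{equation}
with independent standard Gaussian innovations $\xi_\ell(t)$.

Normalization changes correlations slightly. Let $X,X'$ be jointly Gaussian standard vectors in $\RR^{n_\ell}$ with cross-covariance $xI$, and put $\rho_\ell(x)=\E\ip{X/|X|}{X'/|X'|}$. The Hermite expansion of the odd map $X\mapsto X/|X|$ gives $\rho_\ell(x)=\sum_{k\text{ odd}}w_kx^k$, with $w_k\ge0$ and $\sum w_k=1$. Moreover $w_1=(\E|X|)^2/n_\ell\ge1-1/n_\ell$, because $\operatorname{Var}|X|\le1$. Hence
\begin{equation}\label{eq:rho}
1-\frac1{n_\ell}\le\frac{\rho_\ell(x)}{x}\le1,\qquad \frac23\le\rho_\ell'(x)\le\frac1{(1-|x|)^2},\qquad 0<|x|<1 .
\end{equation}

We shall use two standard inequalities repeatedly. By Burkholder's inequality, martingale differences $\Delta_k$, and in particular independent centered variables, satisfy
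\begin{equation}\label{eq:burk}
\Big\|\sum_k\Delta_k\Big\|_p\le C_p\Big(\sum_k\|\Delta_k\|_p^2\Big)^{1/2},\qquad p\ge2 .
\end{equation}
The second is the \emph{chaining bound} \cite[Theorem 2.2.4]{VW96}. Let $U$ be a continuous process on a subset of a fixed ball of $\RR^k$, with $\|U(z)-U(z')\|_p\le C|z-z'|^\eta$, $\eta\le1$ and $p\eta>k$. Then $\E\sup_{|z-z'|\le r}|U(z)-U(z')|$ is bounded and tends to $0$ with $r$, uniformly over all such processes.

\section{Least squares estimates of the rotation}\label{sec:main}

Both of our objective functions are built from the centered statistics
\[
\nu_\ell(B)=\frac{n_\ell}{\sqrt N}\sum_{t=1}^N\Big\{\ip{u_\ell(t)}{Bu_\ell(t-1)}-\E_R\ip{u_\ell(t)}{Bu_\ell(t-1)}\Big\},\qquad B\in\RR^{n_\ell\times n_\ell}.
\]

\begin{lemma}\label{lem:mom}
Let $\beta=\alpha\wedge\frac12$ and $p\ge2$. Under $\PP_R$, with constants independent of $N$ and $B$,
\begin{gather*}
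n_\ell\,\E_R\ip{u_\ell(t)}{Bu_\ell(t-1)}=\rho_\ell(\phi_\ell)\ip{B}{D_\ell(R)},\\
\|\nu_\ell(B)\|_p\le C_p\|B\|,\qquad \big|\E_R\nu_\ell(B)^2-\|B\|^2\big|\le C\ell^{-\beta}\|B\|^2 .
\end{gather*}
\end{lemma}

\subsection{Consistency from finitely many frames}\label{sec:cons}

In this subsection and the next, $N\ge1$ is fixed and constants may depend on it. With $W_j$ as in \eqref{eq:W}, put
\[
\kappa=\sqrt{dN}\,\log2,\qquad F_j(S)=|W_j(S)|-\kappa j-j^{1/3}.
\]
Our estimator $\widehat R_L$ is defined by any measurable choice of
\[
(\widehat\jmath_L,\widehat R_L)\in\argmax_{0\le j\le\log_2L,\ S\in\K}F_j(S).
\]

\begin{theorem}\label{th:threshold}
Assume Conditions \ref{cond:model} and \ref{cond:set}.
\begin{enumerate}
\item[(i)] If $\alpha<1$, or if $\alpha=1$ and $NG^2\ge d$, then for every $R\in\K$,
\[
\widehat R_L\to R\qquad\PP_R\text{-almost surely as }L\to\infty .
\]
\item[(ii)] If $\alpha>1$, or if $\alpha=1$ and $NG^2<d$, then
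\[
\lim_{r\to0}\ \sup_{\widetilde R}\int\PP_R\big(\omega(\widetilde R,R)\le r\big)\,\mu(\mathrm dR)=0 .
\]
The supremum is over all measurable functions of the complete frames $T(\cdot,0),\dots,T(\cdot,N)$, which may depend on $G$, $\alpha$ and $(C_{\ell;Z})$. In particular, no sequence of estimators is consistent on a set of positive $\mu$-measure.
\end{enumerate}
\end{theorem}

Part (i) rests on a maximal inequality which is accurate up to a $\log\log L$ term. For part (ii) we use the truncated second moment method from the theory of multiplicative chaos \cite{Kah85}, in the form given in \cite{Ber17}.

We first record some consequences of Lemma \ref{lem:mom}. The mean of $W_j$ is
\begin{equation}\label{eq:mean}
\E_RW_j(S)=N\sum_{\ell\le2^j}\rho_\ell(\phi_\ell)\,\frac{\chi_\ell(\omega(R,S))}{n_\ell}.
\end{equation}
The centered field $\Wc_j=W_j-\E_RW_j$ is the sum over $\ell\le2^j$ of the independent variables $\zeta_\ell(S)=\sqrt N\nu_\ell(D_\ell(S))/n_\ell$, which satisfy
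\begin{equation}\label{eq:zeta}
|\zeta_\ell|\le2N,\qquad \E_R\zeta_\ell^2=\frac N{2\ell}+O(\ell^{-1-\beta}),\qquad \|\zeta_\ell\|_p\le C_p\ell^{-1/2}.
\end{equation}
So the increments $\Wc_j(R)-\Wc_{j-1}(R)$ are independent, their variances tend to $\frac N2\log2$, and their fourth moments are bounded by \eqref{eq:burk}. All this is uniform in $R$. By the invariance principle, along any sequence of rotations $R$,
\begin{equation}\label{eq:donsker}
\big(\tfrac N2J\log2\big)^{-1/2}\,\Wc_{\lfloor yJ\rfloor}(R)\overset{d}{\longrightarrow}\mathsf w(y),\qquad J\to\infty,
\end{equation}
as processes in $y\in[0,1]$. Here $\mathsf w$ is a standard Brownian motion.

\begin{lemma}\label{lem:max}
Let $R\in\K$ and $J\ge2$. With $\PP_R$-probability at least $1-CJ^{-2}$,
\[
|\Wc_j(S)-\Wc_i(R)|\le\kappa(j-i)+C\log J
\]
for all $0\le i\le j\le J$ and all $S\in\K\cap\ball(R,\pi2^{-i})$.
\end{lemma}

Let $\QQ$ be the law under which the vectors $X_\ell(t)$, $\ell\ge1$, $0\le t\le N$, are independent and standard Gaussian. Let $p_\ell(S)$ be the density of the $\PP_S$-law of $(X_\ell(t))_{0\le t\le N}$ with respect to its $\QQ$-law, and put $M_j(S)=\prod_{\ell\le2^j}p_\ell(S)$.

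\begin{lemma}\label{lem:lik}
Let $\alpha\ge1$. Put $s=NG^2$ if $\alpha=1$, and $s=0$ if $\alpha>1$.
\begin{enumerate}
\item[(i)] The $\PP_R$-law of $(M_j(R))_{j\ge0}$ does not depend on $R$, and $j^{-1}\log_2M_j(R)\to s$ almost surely. If $\alpha=1$, the processes $(2sJ\log2)^{-1/2}\log\big(2^{-s\lfloor yJ\rfloor}M_{\lfloor yJ\rfloor}(R)\big)$ converge in law to $\mathsf w$.
\item[(ii)] If $3\le i\le j$ and $\omega(R,S)\ge2^{-i}$, then
\[
\E_R\Big[\frac{M_j(S)}{M_i(S)}\Big]=\prod_{2^i<\ell\le2^j}\E_\QQ[p_\ell(R)p_\ell(S)]\le C .
\]
\item[(iii)] For all $N,\ell,R,S$,
\[
\E_R\log\frac{p_\ell(R)}{p_\ell(S)}=\frac{N\phi_\ell^2}{1-\phi_\ell^2}\big(n_\ell-\chi_\ell(\omega(R,S))\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:threshold}]
(i) Apply Lemma \ref{lem:max} with $i=0$ and $j=J$. Since $|\Wc_0|\le2N$, the Borel--Cantelli lemma shows that almost surely $\sup_\K|\Wc_j|\le\kappa j+C\log j$ for all large $j$. If $\omega(R,S)\ge\delta$, then \eqref{eq:chi}, \eqref{eq:rho} and \eqref{eq:mean} give $|\E_RW_j(S)|\le C\delta^{-1}\sum_\ell\ell^{-1-\alpha}$. Hence, almost surely,
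\begin{equation}\label{eq:far}
\sup_{j\ge0}\ \sup\{F_j(S):S\in\K,\ \omega(R,S)\ge\delta\}<\infty\qquad\text{for all }\delta>0 .
\end{equation}

Let $\sigma$ be the sign of $G$. By \eqref{eq:rho} and \eqref{eq:mean}, $\sigma\E_RW_j(R)$ grows exponentially in $j$ if $\alpha<1$, while
\begin{equation}\label{eq:signal}
\sigma\E_RW_j(R)=jN|G|\log2+O(1)\qquad\text{if }\alpha=1 .
\end{equation}
In both cases of (i) we thus have $\sigma\E_RW_j(R)\ge\kappa j-C$. The event $\{\limsup_j\sigma\Wc_j(R)/\sqrt j\ge1\}$ has positive probability by \eqref{eq:donsker}. It is a tail event for the independent multipoles, so it has probability one. On this event $\sup_jF_j(R)=+\infty$. Together with \eqref{eq:far}, this forces $\omega(\widehat R_L,R)<\delta$ for all large $L$.

(ii) Here $s<d$. Fix $b\in(s,d)$ and $\varepsilon>0$. By Lemma \ref{lem:lik}(i), there is $K$ such that the events
\[
\Omega_j(R)=\{M_i(R)\le K2^{bi}\text{ for all }i\le j\}
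\]
satisfy $\PP_R(\Omega_j(R))\ge1-\varepsilon$ for all $j$ and $R$. Put $M_j^*(R)=M_j(R)\mathbf 1_{\Omega_j(R)}$. For $R\ne S$, let $i$ be the least integer $i\ge3$ with $2^{-i}\le\omega(R,S)$. Bound the factor $M_{i\wedge j}(R)$ of $M^*_j(R)$ by $K2^{bi}$, and then drop the indicators. Independence, the identity $\E_\QQ M_{i\wedge j}(S)=1$ and Lemma \ref{lem:lik}(ii) give
\begin{equation}\label{eq:second}
\E_\QQ[M_j^*(R)M_j^*(S)]\le CK2^{bi}\le CK\,\omega(R,S)^{-b}.
\end{equation}

Suppose that $\widetilde R$ depends only on the multipoles $\ell\le2^j$. Any two points of $\ball(\widetilde R,r)$ are within $2r$ of each other. By the Cauchy--Schwarz inequality, \eqref{eq:second} and Condition \ref{cond:set},
\begin{align*}
\int\PP_R\big(\omega(\widetilde R,R)\le r\big)\,\mu(\mathrm dR)
&\le\varepsilon+\E_\QQ\int_{\ball(\widetilde R,r)}M_j^*\dd\mu\\
&\le\varepsilon+\Big(CK\iint_{\omega(R,S)\le2r}\frac{\mu(\mathrm dR)\,\mu(\mathrm dS)}{\omega(R,S)^{b}}\Big)^{1/2}
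\le\varepsilon+C\sqrt{Kr^{d-b}} .
\end{align*}
This bound does not depend on $j$. An arbitrary $\widetilde R$ is a limit of such estimators in probability under $\int\PP_R\,\mu(\mathrm dR)$, so it obeys the same bound with $2r$ in place of $r$ on the right. Let $r\to0$ and then $\varepsilon\to0$.
\end{proof}

\begin{remark}
For $\alpha=1$, part (ii) cannot be obtained from the equivalence of two Gaussian measures. Indeed, $W_j(R)/j$ tends in probability to $NG\log2$ under $\PP_R$, and to $0$ under $\PP_S$ for $S\ne R$. So the laws are pairwise singular for every $N\ge1$, on both sides of the threshold. The distinction between pairwise and simultaneous separation of measures is classical; see \cite{MPW83}.
\end{remark}

\subsection{Accuracy at the Hilbert--Schmidt boundary}

We now determine how much resolution is needed when $\alpha=1$. Above the threshold the optimal error is $L^{-1+o(1)}$. At the threshold its exponent is random. In both cases $\widehat R_L$ has the best possible limiting probability of success.

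\begin{theorem}\label{th:accuracy}
Let $\alpha=1$ and $NG^2\ge d$. For $x>0$, $x\ne1$, put
\[
A(x)=\begin{cases}1&\text{if }x<1\text{ and }NG^2>d,\\ \frac2\pi\arccos\sqrt x&\text{if }x<1\text{ and }NG^2=d,\\ 0&\text{if }x>1.\end{cases}
\]
Then
\[
\lim_{L\to\infty}\ \inf_{R\in\K}\PP_R\big(\omega(\widehat R_L,R)\le L^{-x}\big)
=\lim_{L\to\infty}\ \sup_{\widetilde R}\int\PP_R\big(\omega(\widetilde R,R)\le L^{-x}\big)\,\mu(\mathrm dR)=A(x).
\]
The supremum is over all estimators based on the multipoles $\ell\le L$, which may depend on $G$, $\alpha$ and $(C_{\ell;Z})$.
\end{theorem}

\begin{proof}
The infimum is at most the supremum, so it suffices to bound the first from below and the second from above. We use L\'evy's arcsine law: the maximizer of $\mathsf w$ on $[0,1]$ is almost surely unique, and its distribution function is $\frac2\pi\arcsin\sqrt x$.

\emph{Lower bound.} We may assume $x<1$. Put $J=\lfloor\log_2L\rfloor$. Given $S\in\K$ and $j\le J$, let $i$ be the largest integer in $[0,j]$ with $\omega(R,S)\le\pi2^{-i}$. If $i<j$, then $\omega(R,S)>\pi2^{-i-1}$. Therefore \eqref{eq:chi} and \eqref{eq:mean} give
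\[
|\E_RW_j(S)-\E_RW_i(R)|\le C\sum_{\ell\le2^i}\ell\,4^{-i}+C\sum_{2^i<\ell\le2^j}\ell^{-2}2^i\le C .
\]
On the event of Lemma \ref{lem:max} it follows that $F_j(S)\le F_i(R)+C\log J$. If $\omega(R,S)>L^{-x}$, then $i\le xJ+3$. So on that event, $\omega(\widehat R_L,R)>L^{-x}$ implies
\begin{equation}\label{eq:fail}
\max_{i\le J}F_i(R)\le\max_{i\le xJ+3}F_i(R)+C\log J .
\end{equation}

We have $\E_R\Wc_i(R)^4\le C(i+1)^2$. Hence \eqref{eq:signal} gives, for large $y$,
\[
\sum_i\PP_R(\sigma W_i(R)<-y)\le C\sum_i\frac{(i+1)^2}{(i+y)^{4}}\le\frac Cy .
\]
Thus $\sup_i\{|W_i(R)|-\sigma W_i(R)\}=O_p(1)$. Uniformly in $i\le J$ and $R$, we obtain
\[
F_i(R)=(N|G|\log2-\kappa)\,i+\sigma\Wc_i(R)+O_p(J^{1/3}).
\]
If $NG^2>d$, the drift is positive, and the probability of \eqref{eq:fail} tends to $0$ by \eqref{eq:donsker}. If $NG^2=d$, the drift vanishes. The upper limit of that probability is then at most $\PP(\max_{[0,1]}\mathsf w\le\max_{[0,x]}\mathsf w)=1-A(x)$.

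\emph{Upper bound.} Now put $J=\lceil\log_2L\rceil$, and allow the estimator to use all multipoles $\ell\le2^J$. Draw $R$ from $\mu$, and let $\PP$ be the joint law of $R$ and the data. Define
\[
\overline M_i=\int M_i\dd\mu,\qquad \Pi(\mathrm dS)=\frac{M_J(S)\,\mu(\mathrm dS)}{\overline M_J},\qquad V_i=2^{-di}M_i(R).
\]
The measure $\Pi$ is the posterior law of $R$. Splitting according to whether $\Pi(\ball(\widetilde R,r))\le\varepsilon$, we get
\begin{equation}\label{eq:post}
\PP\big(\omega(\widetilde R,R)\le r\big)\le\varepsilon+\PP\big(\Pi(\ball(R,2r))>\varepsilon\big).
\end{equation}
Let $\mathcal A_i=\ball(R,2^{1-i})\setminus\ball(R,2^{-i})$ for $i<J$, and $\mathcal A_J=\ball(R,2^{1-J})$. We claim that, with probability at least $1-C/J$, for all $i\le J$,
\begin{equation}\label{eq:three}
\overline M_J\ge J^{-2}\,\overline M_i,\qquad \overline M_i\ge cJ^{-2d}V_i,\qquad \int_{\mathcal A_i}M_J\dd\mu\le J^2V_i\quad(i\ge3).
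\end{equation}
Each of these inequalities fails with probability at most $CJ^{-2}$, by Markov's inequality and the following three computations.

First, $\E[\overline M_i/\overline M_J]=\E_\QQ\overline M_i=1$.

Second, let $S\in\ball(R,J^{-2}2^{-i})$. Lemma \ref{lem:lik}(iii) and \eqref{eq:chi} give $\E_R\log(M_i(R)/M_i(S))\le CJ^{-4}$. By Pinsker's inequality, $\E_R|M_i(S)/M_i(R)-1|\le CJ^{-2}$. So the $\mu$-average of $M_i(S)/M_i(R)$ over this ball is at least $1/2$, except with probability $CJ^{-2}$.

Third, let $S\in\mathcal A_i$. Independence and Lemma \ref{lem:lik}(ii) give
\[
\E_R\Big[\frac{M_J(S)}{M_i(R)}\Big]=\E_R\Big[\frac{M_i(S)}{M_i(R)}\Big]\,\E_R\Big[\frac{M_J(S)}{M_i(S)}\Big]\le C,
\]
since the first factor is $1$, and so is the second if $i=J$. Also $\mu(\mathcal A_i)\le C2^{-di}$. This proves the claim.

If $x>1$, the mean of $V_J^{-1}\int_{\ball(R,2L^{-x})}M_J\dd\mu$ is at most $CL^{-d(x-1)}$. The second inequality in \eqref{eq:three} then shows that $\Pi(\ball(R,2L^{-x}))=o_p(1)$.

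If $x<1$, only the case $NG^2=d$ needs proof. For large $L$, \eqref{eq:three} gives
\[
\Pi\big(\ball(R,2L^{-x})\big)\le CJ^{2d+5}\,\frac{\max_{xJ-2\le i\le J}V_i}{\max_{i\le J}V_i}.
\]
Take logarithms, divide by $\sqrt J$, and apply Lemma \ref{lem:lik}(i) with $s=d$. We find
\[
\limsup_{L\to\infty}\PP\big(\Pi(\ball(R,2L^{-x}))>\varepsilon\big)\le\PP\Big(\max_{[x,1]}\mathsf w\ge\max_{[0,1]}\mathsf w\Big)=A(x).
\]
In both cases we conclude from \eqref{eq:post} by letting $\varepsilon\to0$.
\end{proof}

\subsection{Minimax rates and asymptotic distribution for long records}

We turn to the range $\alpha>1$ of \cite{CD21}, and estimate the spectral parameters and the rotation jointly. In this subsection, constants do not depend on $N$ or $L$.

\begin{condition}\label{cond:long}
We have $\K=SO(3)$, $N\ge2$ and $L=L_N\ge2$. The parameter $\theta_0=(G,\alpha)$ lies in
\[
\Theta=\{(g,a):g_1\le|g|\le g_2,\ a_1\le a\le a_2\},\qquad 0<g_1<g_2<1,\quad 1<a_1<a_2<\infty .
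\]
\end{condition}

For $\theta=(g,a)$ put $b_\ell(\theta)=\rho_\ell(g\ell^{-a})$. The objective function and the estimator are
\begin{gather*}
\mathcal L_N(\theta,S)=\frac1N\sum_{t=1}^N\sum_{\ell=1}^{L}n_\ell\,\big|u_\ell(t)-b_\ell(\theta)D_\ell(S)u_\ell(t-1)\big|^2,\\
(\check\theta_N,\check R_N)\in\argmin_{\Theta\times SO(3)}\mathcal L_N .
\end{gather*}
Let $B(\theta,S)$ be the block diagonal matrix with blocks $b_\ell(\theta)D_\ell(S)$, $\ell\le L$, and let $B_0=B(\theta_0,R)$. For any block diagonal $B$, put $\nu(B)=\sum_\ell\nu_\ell(B_\ell)$. Lemma \ref{lem:mom} and \eqref{eq:burk} give
\begin{equation}\label{eq:nu}
\|\nu(B)\|_p\le C_p\|B\|,\qquad p\ge2 .
\end{equation}
Expanding the squares, we find for $B=B(\theta,S)$ that
\begin{equation}\label{eq:basic}
\mathcal L_N(\theta,S)-\mathcal L_N(\theta_0,R)=\|B-B_0\|^2-2N^{-1/2}\nu(B-B_0).
\end{equation}
Define
\[
\psi_a(\omega)=\Big(\sum_{\ell\le L}\ell^{1-2a}(1\wedge\ell\omega)^2\Big)^{1/2},\qquad
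r_N=\begin{cases}N^{-1/(2\alpha-2)}\vee N^{-1/2}L^{\alpha-2}&\text{if }1<\alpha<2,\\ \big(N\log(N\wedge L)\big)^{-1/2}&\text{if }\alpha=2,\\ N^{-1/2}&\text{if }\alpha>2.\end{cases}
\]
Two lemmas describe the geometry of the model and the local behavior of $\mathcal L_N$.

\begin{lemma}\label{lem:geom}
Under Condition \ref{cond:long}, there is $\eta\in(0,1)$ with the following properties.
\begin{enumerate}
\item[(i)] $\|B(\theta,S)-B_0\|\asymp|\theta-\theta_0|+\psi_\alpha(\omega(R,S))$.
\item[(ii)] $\psi_\alpha(r_N)\asymp N^{-1/2}$. Also, $\psi_a(\varepsilon\omega)\le C\varepsilon^\eta\psi_a(\omega)$ for $a\in[a_1,a_2]$, $0\le\varepsilon\le2$ and $0<\omega\le\pi$.
\item[(iii)] Let $0<\omega_*\le\pi$ and $\delta\ge\psi_\alpha(\omega_*)$. The map $(z,v)\mapsto\delta^{-1}B(\theta_0+\delta z,e^{\omega_*v}R)$ is $\eta$-H\"older, with constant $C$, on the set where $|z|\le1$, $|v|\le1$ and $\theta_0+\delta z\in\Theta$.
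\end{enumerate}
\end{lemma}

For $1<\alpha<2$, let $\Xi$ be the fractional Brownian field on $\RR^3$ with Hurst index $\alpha-1$. It is continuous, centered and Gaussian, with $\Xi(0)=0$ and $\E(\Xi(v)-\Xi(v'))^2=|v-v'|^{2\alpha-2}$. Put
\begin{gather*}
\Lambda(v)=\Xi(v)-\tfrac12|v|^{2\alpha-2},\qquad h_N=\Big(\frac{2\pi G^2N}{\Gamma(2\alpha)\,|\sin\pi\alpha|}\Big)^{-1/(2\alpha-2)},\\
\Lambda_N(z,v)=\frac N2\Big\{\mathcal L_N(\theta_0,R)-\mathcal L_N\big(\theta_0+z/\sqrt N,\,e^{h_Nv}R\big)\Big\},\qquad \theta_0+z/\sqrt N\in\Theta .
\end{gather*}

\begin{lemma}\label{lem:local}
Assume Condition \ref{cond:long}, $1<\alpha<2$ and $L_Nh_N\to\infty$. Then, uniformly on bounded sets,
\[
\Lambda_N(z,v)=\Lambda_N(z,0)+\Lambda_N(0,v)+o_p(1).
\]
Moreover, $\Lambda_N(0,\cdot)$ converges in law to $\Lambda$ for locally uniform convergence.
\end{lemma}

\begin{theorem}\label{th:long}
Assume Conditions \ref{cond:model} and \ref{cond:long}.
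\begin{enumerate}
\item[(i)] Uniformly in $R$, in $L$ and in the noise spectrum,
\[
|\check\theta_N-\theta_0|=O_p(N^{-1/2}),\qquad \omega(\check R_N,R)=O_p(r_N).
\]
\item[(ii)] There is $c>0$ such that every estimator $\widetilde R$ based on the multipoles $\ell\le L$ satisfies
\[
\sup_R\PP_R\big(\omega(\widetilde R,R)\ge c\,r_N\big)\ge\tfrac14,
\]
even if $\theta_0$ and the noise spectrum are known.
\item[(iii)] Let $1<\alpha<2$ and $L_Nh_N\to\infty$. Write $\check R_N=e^{h_N\check v_N}R$ with $h_N|\check v_N|\le\pi$. Then
\[
\check v_N\overset{d}{\longrightarrow}\argmax_{v\in\RR^3}\Big\{\Xi(v)-\tfrac12|v|^{2\alpha-2}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The spectral parameters keep the rate that they have for aligned frames. For $\alpha<2$ and high resolution, the rotation is estimated faster than they are. For instance, $\alpha=3/2$ gives $h_N=(\pi G^2N)^{-1}$, and $\Xi$ is L\'evy's Brownian motion on $\RR^3$. We do not treat the limit laws for $\alpha\ge2$.
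\end{remark}

\begin{proof}[Proof of Theorem \ref{th:long}]
(i) Given $\delta>0$, let $\omega_*$ be the largest $\omega\le\pi$ with $\psi_\alpha(\omega)\le\delta$. By Lemma \ref{lem:geom}(i), the parametrization in Lemma \ref{lem:geom}(iii) covers all $(\theta,S)$ with $\|B(\theta,S)-B_0\|\le c\delta$. Apply \eqref{eq:nu} and the chaining bound with $p>5/\eta$. After rescaling $\delta$, we get
\[
\E_R\sup\big\{|\nu(B-B_0)|:B=B(\theta,S),\ \|B-B_0\|\le\delta\big\}\le C\delta,\qquad\delta>0 .
\]
By \eqref{eq:basic}, the matrix $\check B=B(\check\theta_N,\check R_N)$ satisfies $\|\check B-B_0\|^2\le2N^{-1/2}|\nu(\check B-B_0)|$. Markov's inequality then gives
\[
\PP_R\big(2^k<\sqrt N\|\check B-B_0\|\le2^{k+1}\big)\le C2^{-k}.
\]
Hence $\|\check B-B_0\|=O_p(N^{-1/2})$. By Lemma \ref{lem:geom}(i), the same bound holds for $|\check\theta_N-\theta_0|$ and for $\psi_\alpha(\omega(\check R_N,R))$. Finally, Lemma \ref{lem:geom}(ii) gives $\psi_\alpha(\omega)\ge c(\omega/r_N)^\eta N^{-1/2}$ for $r_N\le\omega\le\pi$.

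(ii) Choose $R,S$ with $\omega(R,S)=\varepsilon r_N$. By Lemma \ref{lem:lik}(iii), \eqref{eq:chi} and Lemma \ref{lem:geom}(ii), the Kullback--Leibler divergence between the two laws of the data is at most $CN\psi_\alpha(\varepsilon r_N)^2\le C\varepsilon^{2\eta}$. For a small fixed $\varepsilon$, their total variation distance is therefore at most $1/2$. The events $\{\omega(\widetilde R,R)<\varepsilon r_N/2\}$ and $\{\omega(\widetilde R,S)<\varepsilon r_N/2\}$ are disjoint. So their probabilities, under $\PP_R$ and $\PP_S$ respectively, add up to at most $3/2$.

(iii) Here $r_N\asymp h_N$, so $\check v_N$ and $\check z_N=\sqrt N(\check\theta_N-\theta_0)$ are tight by (i). Since $\Lambda_N(\check z_N,\check v_N)\ge\Lambda_N(\check z_N,v)$ for all $v$, Lemma \ref{lem:local} gives, for each $K$,
\[
\Lambda_N(0,\check v_N)\ge\sup_{|v|\le K}\Lambda_N(0,v)-o_p(1).
\]
By self-similarity, $\E\sup_{|v|\le2^k}|\Xi(v)|=C2^{k(\alpha-1)}$. The Borel--Cantelli lemma then shows that $\Lambda(v)\to-\infty$ as $|v|\to\infty$. A continuous Gaussian process on $\RR^3$ with nondegenerate increments has almost surely at most one maximizer \cite[Lemma 2.6]{KP90}. Thus $\Lambda$ has a unique maximizer $v^*$. For a closed set $\mathcal C$, the portmanteau theorem yields
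\begin{align*}
\limsup_N\PP_R(\check v_N\in\mathcal C,\ |\check v_N|\le K)
&\le\PP\Big(\sup_{v\in\mathcal C,\,|v|\le K}\Lambda(v)\ge\sup_{|v|\le K}\Lambda(v)\Big)\\
&\le\PP(v^*\in\mathcal C)+\PP(|v^*|>K).
\end{align*}
Let $K\to\infty$ and use tightness.
\end{proof}

\section{Proofs of the auxiliary lemmas}\label{sec:aux}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
We drop the index $\ell$ and write $D=D_\ell(R)$. The law of $(u(t),Du(t-1))$ is unchanged when one orthogonal matrix acts on both components. Hence $\E_R[u(t)(Du(t-1))^{\mathsf T}]$ is a multiple of the identity. Its trace is $\rho(\phi)$, which gives the formula for the mean.

Next we show that every centered $f_t=f(X(t-1),X(t))\in L^p$ satisfies
\begin{equation}\label{eq:markov}
\Big\|\sum_{t=1}^Nf_t\Big\|_p\le C_p\sqrt N\,\|f_1\|_p .
\end{equation}
Let $\mathcal P$ be the transition operator of \eqref{eq:AR}. By Mehler's formula, the operator $g\mapsto\mathcal P^kg-\E g$ has norm at most $|G|^k$ on $L^2$ of the standard Gaussian measure. It has norm at most $2$ on $L^\infty$, and hence at most $2|G|^{2k/p}$ on $L^p$, by interpolation. So, with $\mathcal F_t=\sigma(X(t'):t'\le t)$,
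\[
\big\|\E_R[f_t\mid\mathcal F_{t-1-k}]\big\|_p\le2|G|^{2k/p}\|f_1\|_p,\qquad k\ge0 .
\]
Write $f_t=\sum_{k\ge0}\{\E_R[f_t\mid\mathcal F_{t-k}]-\E_R[f_t\mid\mathcal F_{t-k-1}]\}$. For each $k$, the terms are martingale differences in $t$. Applying \eqref{eq:burk} and summing over $k$ proves \eqref{eq:markov}.

Put $m_t=\ip{\xi(t)}{BX(t-1)}$ and
\[
q_t=\ip{X(t)}{BX(t-1)}=\sqrt{1-\phi^2}\,m_t+\phi\ip{DX(t-1)}{BX(t-1)} .
\]
We have $\|m_t\|_2=\|B\|$. The last inner product has variance at most $2\|B\|^2$, and its mean is at most $\sqrt n\|B\|$ in absolute value. By hypercontractivity, the $L^r$ norms of Gaussian polynomials of degree two are equivalent, with constants independent of the dimension. So, for each $r\ge2$,
\[
\|m_t\|_r\le C_r\|B\|,\quad \|q_t-\E_Rq_t-m_t\|_r\le C_r|\phi|\,\|B\|,\quad \|q_t\|_r\le C_r(1+|\phi|\sqrt n)\|B\| .
\]
For $n\ge2r$, the chi distribution satisfies $\big\||X|-\sqrt n\big\|_r\le C_r$ and $\big\||X|^{-1}\big\|_r\le C_rn^{-1/2}$. H\"older's inequality then gives, for $n\ge n_0(p)$,
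\[
\big\|n\ip{u(t)}{Bu(t-1)}-q_t\big\|_p\le\|q_t\|_{2p}\,\Big\|\frac n{|X(t)|\,|X(t-1)|}-1\Big\|_{2p}\le C_p(n^{-1/2}+|\phi|)\|B\| .
\]
For $n<n_0(p)$ the final bound also holds, because $|\ip{u(t)}{Bu(t-1)}|\le\|B\|$.

Consequently $\nu_\ell(B)=N^{-1/2}\sum_t(m_t+f_t)$, where $f_t$ is a centered function of $(X(t-1),X(t))$ with $\|f_t\|_p\le C_p\ell^{-\beta}\|B\|$. The $m_t$ are martingale differences. So $N^{-1/2}\sum_tm_t$ has variance $\|B\|^2$ and $L^p$ norm at most $C_p\|B\|$. The remaining claims follow from \eqref{eq:markov}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:max}]
Let $\lambda=2\sqrt{d/N}$. By \eqref{eq:zeta} and Taylor's formula,
\[
\E_Re^{\pm\lambda\zeta_\ell(S)}\le1+\frac{\lambda^2}2\E_R\zeta_\ell^2+C\,\E_R|\zeta_\ell|^3\le\exp\Big(\frac d\ell+C\ell^{-1-\beta}\Big).
\]
Since $\lambda\kappa=2d\log2$, Markov's inequality gives, for $S\in SO(3)$, $0\le i\le j$ and $y\ge0$,
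\begin{equation}\label{eq:tail}
\PP_R\big(|\Wc_j(S)-\Wc_i(S)|>\kappa(j-i)+y\big)\le C2^{-d(j-i)}e^{-\lambda y}.
\end{equation}

Take a net of $SO(3)$ with mesh $2^{-J-1}$ and at most $C2^{3J}$ points. By \eqref{eq:bern}, for $j\le J$ the supremum of $|\Wc_j|$ is at most twice its maximum on the net. Use \eqref{eq:tail} with $i=0$ and with $y$ a large multiple of $J$. Except with probability $CJ^{-2}$, we get $\sup_{SO(3)}|\Wc_j|\le CJ$ for all $j\le J$. By \eqref{eq:bern} again,
\begin{equation}\label{eq:lip}
|\Wc_j(S)-\Wc_j(S')|\le CJ2^j\,\omega(S,S'),\qquad j\le J .
\end{equation}

Fix $i\le j\le J$, and put $i'=\max(0,i-\lceil\log_2J\rceil)$. Cover $\K\cap\ball(R,\pi2^{-i})$ by $C(J2^{j-i})^d$ balls of radius $2^{-j}/J$. At their centers apply \eqref{eq:tail} to the pair $(i',j)$, with $y=(d+4)\lambda^{-1}\log J$. Summed over the centers and over $(i,j)$, the exceptional probabilities total at most $CJ^{-2}$. Outside the exceptional events, \eqref{eq:lip} gives
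\[
|\Wc_j(S)-\Wc_{i'}(S)|\le\kappa(j-i)+C\log J,\qquad S\in\K\cap\ball(R,\pi2^{-i}).
\]
The case $j=i$, $S=R$ reads $|\Wc_i(R)-\Wc_{i'}(R)|\le C\log J$. Finally, $|\Wc_{i'}(S)-\Wc_{i'}(R)|\le C$, by \eqref{eq:lip} if $i'>0$ and by $|\Wc_0|\le2N$ if $i'=0$. Adding these three bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lik}]
Dropping the index $\ell$ on the right, we have
\[
\log p_\ell(S)=\sum_{t=1}^N\Big\{-\frac n2\log(1-\phi^2)+\frac{\phi\ip{X(t)}{D(S)X(t-1)}}{1-\phi^2}-\frac{\phi^2\big(|X(t)|^2+|X(t-1)|^2\big)}{2(1-\phi^2)}\Big\}.
\]
Part (iii) follows, since $\E_R\ip{X(t)}{D(S)X(t-1)}=\phi\,\chi_\ell(\omega(R,S))$.

(i) Under $\PP_R$, the coordinates of $D(R)^{-t}X(t)$ are $n$ independent stationary scalar autoregressions, with coefficient $\phi$ and variance one. In these coordinates, $\log p_\ell(R)$ is a sum of $n$ independent copies of a quadratic polynomial whose law does not involve $R$. Each copy has mean $-\frac N2\log(1-\phi^2)$ and variance $N\phi^2(1+O(|\phi|))$.

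The increments $\log(M_j(R)/M_{j-1}(R))$ are independent. If $\alpha=1$, they have mean $s\log2+O(2^{-j})$ and variance $2s\log2+O(2^{-j})$. If $\alpha>1$, both quantities are $O(2^{-(2\alpha-2)j})$. The increments are Gaussian polynomials of degree two, so their fourth moments are bounded. The strong law of large numbers and the invariance principle give (i).

(ii) The equality follows from independence. Under $\PP_S$, the vector $(X(0),\dots,X(N))$ has covariance $I+A_S$. The diagonal blocks of $A_S$ vanish, and its $(t,t')$ block is $\phi^{|t-t'|}D(S)^{t-t'}$ for $t\ne t'$. For $\ell>8$, its operator norm is at most $2|\phi|/(1-|\phi|)\le2/7$. A Gaussian integral gives
\[
\log\E_\QQ[p_\ell(R)p_\ell(S)]=-\tfrac12\log\det(I-A_RA_S)=\tfrac12\tr(A_RA_S)+O(n\phi^4).
\]
Furthermore,
\[
\tfrac12\tr(A_RA_S)=\sum_{k=1}^N(N+1-k)\phi^{2k}\ip{D(R)^k}{D(S)^k}=N\phi^2\chi_\ell(\omega(R,S))+O(n\phi^4).
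\]
By \eqref{eq:chi}, the logarithm of the product in (ii) is at most $C\sum_{\ell>2^i}(2^i\ell^{-2}+\ell^{-3})\le C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:geom}]
By \eqref{eq:rho},
\begin{equation}\label{eq:blip}
|b_\ell(\theta)-b_\ell(\theta')|\le C|\theta-\theta'|\,\ell^{-a_1}\log(e\ell),\qquad\theta,\theta'\in\Theta .
\end{equation}
Since $a_1>1$, this bound, \eqref{eq:chi} and \eqref{eq:rho} give, for $\theta=(g,a)$,
\begin{equation}\label{eq:incr}
\|B(\theta,S)-B(\theta',S)\|\le C|\theta-\theta'|,\qquad \|B(\theta,S)-B(\theta,S')\|\asymp\psi_a(\omega(S,S')).
\end{equation}

(i) By \eqref{eq:incr} and the triangle inequality, it suffices to show that $|\theta-\theta_0|\le C\|B(\theta,S)-B_0\|$. Suppose first that $g$ and $G$ have opposite signs. Since $\chi_1\ge-1$, the first block of the difference has squared norm at least $2b_1(\theta)^2+2b_1(\theta_0)^2\ge c$. This suffices because $\Theta$ is bounded. If the signs agree, block $\ell$ has norm at least
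\[
|b_\ell(\theta)-b_\ell(\theta_0)|\ge\tfrac23|g\ell^{-a}-G\ell^{-\alpha}| .
\]
Use $\ell=1,2$, and note that $\theta$ is a Lipschitz function of $(g,g2^{-a})$ on $\Theta$.

(ii) Fix $0<\eta<1\wedge(a_1-1)$, and put $m=\lceil1/\omega\rceil$. For $\ell\le m$ we have $1\wedge\ell\omega\asymp\ell\omega$. So these multipoles contribute at most $C\varepsilon^2\psi_a(\omega)^2$ to $\psi_a(\varepsilon\omega)^2$. If $L>m$, the others contribute at most
\[
\sum_{\ell>m}\ell^{1-2a}(\ell\varepsilon\omega)^{2\eta}\le C\varepsilon^{2\eta}m^{2-2a}\le C\varepsilon^{2\eta}\sum_{m/2\le\ell\le m}\ell^{1-2a}(1\wedge\ell\omega)^2 .
\]
This proves the scaling bound. With $\varepsilon=1$ it also shows that $\psi_\alpha(\omega)^2\asymp\omega^2\sum_{\ell\le L\wedge m}\ell^{3-2\alpha}$. The last sum has order $(L\wedge m)^{4-2\alpha}$, $\log(1+L\wedge m)$ or $1$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Substituting $\omega=r_N$ gives $\psi_\alpha(r_N)^2\asymp1/N$.

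(iii) The triangle inequality in sequence space gives $|\psi_a(\omega)-\psi_\alpha(\omega)|\le C|a-\alpha|$. Hence $\psi_a(\omega_*)\le C\delta$ on the set considered. By \eqref{eq:incr} and (ii), the increment of the map between $(z,v)$ and $(z',v')$ has norm at most
\[
C|z-z'|+C\delta^{-1}\psi_a(\omega_*|v-v'|)\le C|z-z'|+C|v-v'|^\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Throughout, $z$ and $v$ range over bounded sets. Put
\[
H(z,v)=\sqrt N\big\{B(\theta_0+z/\sqrt N,e^{h_Nv}R)-B_0\big\}.
\]
By \eqref{eq:basic}, $\Lambda_N=\nu(H)-\frac12\|H\|^2$. Since $h_N\asymp r_N$, Lemma \ref{lem:geom}(iii) applies with $\omega_*$ a multiple of $h_N$ and $\delta$ a multiple of $N^{-1/2}$. So $H$ is bounded and $\eta$-H\"older, uniformly for large $N$. By \eqref{eq:nu} and the chaining bound, the processes $\nu(H)$ are asymptotically equicontinuous. Also, since $N\asymp h_N^{2-2\alpha}$, the blocks of $H(0,v)$ satisfy
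\begin{equation}\label{eq:small}
\max_\ell\|H_\ell(0,v)\|^2\le CN\max_\ell\ell^{1-2\alpha}(1\wedge\ell h_N)^2\le C\big(h_N^{4-2\alpha}+h_N\big)\to0 .
\end{equation}

\emph{The decomposition.} Let $H'(z,v)=H(z,v)-H(z,0)-H(0,v)$. Its blocks are
\[
\sqrt N\big\{b_\ell(\theta_0+z/\sqrt N)-b_\ell(\theta_0)\big\}\big\{D_\ell(e^{h_Nv}R)-D_\ell(R)\big\}.
\]
With the summable sequence $\tau_\ell=\ell^{1-2a_1}\log^2(e\ell)$, the bound \eqref{eq:blip} gives
\[
\|H_\ell(z,0)\|^2\le C\tau_\ell,\qquad \|H'(z,v)\|^2\le C\sum_\ell\tau_\ell(1\wedge\ell h_N)^2\to0 .
\]
By \eqref{eq:nu} and equicontinuity, $\sup|\nu(H')|=o_p(1)$. Moreover, $\ip{H(z,0)}{H(0,v)}\to0$ uniformly. Indeed, for fixed $k$ the blocks $\ell\le k$ contribute $o(1)$ by \eqref{eq:small}, and the others contribute at most $C(\sum_{\ell>k}\tau_\ell)^{1/2}$. Expanding $\nu(H)-\frac12\|H\|^2$ proves the first claim.

\emph{The limit.} Let $v\ne v'$ and $\omega=\omega(e^{h_Nv},e^{h_Nv'})$, so that $\omega\sim h_N|v-v'|$ and $L_N\omega\to\infty$. We have
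\[
\|H(0,v)-H(0,v')\|^2=2N\sum_{\ell\le L_N}\rho_\ell(\phi_\ell)^2\big(n_\ell-\chi_\ell(\omega)\big).
\]
If $\ell\omega\to y>0$, then $\omega(n_\ell-\chi_\ell(\omega))\to2(y-\sin y)$ and $\rho_\ell(\phi_\ell)\sim G\ell^{-\alpha}$. The bound \eqref{eq:chi} and the integrability of $y^{1-2\alpha}(1\wedge y)^2$ justify dominated convergence in this Riemann sum. The last display is therefore asymptotic to
\[
4NG^2\omega^{2\alpha-2}\int_0^\infty\frac{y-\sin y}{y^{2\alpha}}\dd y=\frac{2\pi NG^2\,\omega^{2\alpha-2}}{\Gamma(2\alpha)\,|\sin\pi\alpha|}\longrightarrow|v-v'|^{2\alpha-2}.
\]
By polarization, $\ip{H(0,v)}{H(0,v')}\to\E\,\Xi(v)\Xi(v')$. In particular $\|H(0,v)\|^2\to|v|^{2\alpha-2}$, and the H\"older bound makes this convergence locally uniform.

Finally, let $\widetilde H$ be a fixed linear combination of $H(0,v_1),\dots,H(0,v_k)$. The variables $\nu_\ell(\widetilde H_\ell)$ are independent and centered. By Lemma \ref{lem:mom}, \eqref{eq:small} and the boundedness of $\|\widetilde H\|$,
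\begin{gather*}
\sum_\ell\E_R\nu_\ell(\widetilde H_\ell)^2=\|\widetilde H\|^2+O\Big(\sum_\ell\ell^{-1/2}\|\widetilde H_\ell\|^2\Big)=\|\widetilde H\|^2+o(1),\\
\sum_\ell\E_R\nu_\ell(\widetilde H_\ell)^4\le C\sum_\ell\|\widetilde H_\ell\|^4\to0 .
\end{gather*}
Lyapunov's theorem shows that the finite-dimensional laws of $\nu(H(0,\cdot))$ converge to those of $\Xi$. Together with equicontinuity, this proves the second claim.
\end{proof}

\end{document}
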